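\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\title[Holes in random feedforward codes]{How much inhibition puts holes in a random feedforward code?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\maketitle

\begin{abstract}
With suitably chosen weights, the code of a one-layer feedforward network can have any prescribed simplicial complex. We ask how much of this topology remains when the weights are random. For $m$ inputs, $n$ outputs, and independent, continuously distributed weights that are symmetric about zero, the complex is contractible except with probability at most $1/(2\sqrt{n+m-1})$.

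We then subtract a uniform inhibition $\mu$ from independent standard Gaussian weights, assuming $n\le m\le\alpha n$ for a fixed $\alpha$, and find that holes appear at the scale $\mu\asymp n^{-1/2}$. With probability tending to one, the complex is contractible for $0\le\mu\le\gamma/\sqrt n$, where $\gamma>0$ depends on $\alpha$. For each sufficiently large fixed $t$, with probability tending to one, its total Betti number at $\mu=t/\sqrt n$ is exponential in $n$. The proofs relate changes in the topology of the code to Nash equilibria of the game in which two players share the synaptic matrix as their payoff.
\end{abstract}

\section{Introduction}

The topology of a neural code is often read as evidence of structure in the stimulus or in the circuit. Giusti and Itskov \cite{GI} showed that such evidence has limits: a single feedforward layer can produce any set of maximal activity patterns, and hence any finite homotopy type. They also showed that a layer obeying Dale's law has only one maximal pattern. Their universal construction uses carefully placed synapses, with inhibition $n$ times stronger than excitation for $n$ output neurons.

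This leaves open what happens in a network that nobody has designed. Is mixing excitation and inhibition at random enough to give the code holes? If not, how much excess inhibition is needed?

Our first result is that balanced random networks almost never have holes. We bound the probability sharply, for all layer sizes and all generic weight distributions that are symmetric under sign changes of rows and columns. Our main result concerns Gaussian weights and layers of comparable size. Here the required excess of inhibition per synapse has order $n^{-1/2}$. Below a small multiple of this level the code is contractible, and at any sufficiently large fixed multiple it has exponentially many independent holes. In this regime, rich topology needs neither recurrence nor designed wiring.

Obstructions to being a feedforward code were developed by Itskov, Kunin and Rosen \cite{IKR}. Random complexes built from binary relations were studied by Kahle \cite{Kahle}, and the effect of random layers on data manifolds by Beshkov and Einevoll \cite{BE}. The results closest to ours concern random games. Those of Cover \cite{Cover} and of Cosson and Massouli\'e \cite{CM} tell us when \emph{all} output neurons can fire together. Equilibria of random two-player games have been counted in expectation by McLennan and Berg \cite{MB}, and by the non-rigorous replica method, including for common payoffs, by Berg \cite{Berg}. We know of no earlier result on the homology of the code of a random feedforward layer.

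\section{Background}

Consider $m$ input neurons with firing rates $y\in\R^m_{\ge0}$, and $n$ output neurons with synaptic matrix $U\in\R^{n\times m}$ and thresholds $\theta_i>0$. Neuron $i\in[n]$ fires when $(Uy)_i>\theta_i$. As in \cite{GI}, the \emph{code} consists of the sets of neurons that fire, as $y$ ranges over the whole orthant. Since $y$ can be rescaled, the subsets of codewords form the simplicial complex
$$\Delta(U)=\{\sigma\subseteq[n]\mid \text{some } y\ge0 \text{ has } (Uy)_i>0 \text{ for all } i\in\sigma\},$$
whatever the thresholds. It carries the same information as the maximal patterns of the code. By the nerve lemma \cite[Corollary 4G.3]{Hatcher}, it is homotopy equivalent to the set of inputs that evoke a response.

We count holes by $\beta(\Delta)$, the sum of the reduced Betti numbers over any fixed field. The complex $\{\emptyset\}$ is not contractible and has $\beta=1$.

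Let $\one$ and $J$ denote the all-ones vector and matrix. The matrix $U-\mu J$ describes a network that also has a linear interneuron, which sums the inputs and inhibits each output with strength $\mu$.

Let $\Sigma_m$ be the set of probability vectors in $\R^m$. A \emph{Nash equilibrium} of the common-payoff game $U$ is a pair $(x,y)\in\Sigma_n\times\Sigma_m$ such that
$$Uy\le w\one\quad\text{and}\quad U^{\top}x\le w\one,$$
where $w=x^{\top}Uy$ is its \emph{payoff}. We write \emph{whp} for ``with probability tending to one as $n\to\infty$.''

\section{Results}

We begin with a symmetry between the two layers.

\begin{prop}\label{P:reverse}
For every real matrix $U$, the complexes $\Delta(U)$ and $\Delta(U^{\top})$ are homotopy equivalent.
\end{prop}

For matrices with entries $1$ and $-(n+m)$, this is Dowker's theorem on relations \cite{Dowker}. Our next result covers, in particular, all independent, continuously distributed weights that are symmetric about zero.

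\begin{thm}[Balanced networks]\label{T:balanced}
Let $U$ be a random $n\times m$ matrix whose square minors are almost surely nonzero, and whose distribution is unchanged by negating any one row or column. Then both $\PP[\Delta(U)\text{ is not contractible}]$ and $\E\,\beta(\Delta(U))$ are at most
$$\frac1{2^{n+m-1}}\binom{n+m-2}{n-1}\le\frac1{2\sqrt{n+m-1}}.$$
Both equal the expression on the left when $U$ is obtained by giving independent uniform signs to the rows and columns of a matrix whose minors are all positive.
\end{thm}

When the layers have quite different sizes, contractibility has a simple explanation. Cover's formula \cite{Cover} shows that one of $\Delta(U)$ and $\Delta(U^{\top})$ is likely to be a full simplex if $|n-m|\gg\sqrt{n+m}$. For $n=m$, however, each is a full simplex with probability only $1/2$.

We now add inhibition.

\begin{thm}[Inhibition threshold]\label{T:main}
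For every $\alpha\ge1$ there are constants $\gamma,t_0>0$ with the following property. Let $n\le m\le\alpha n$, let $G$ be an $n\times m$ matrix of independent standard Gaussians, and put $\Delta_\mu=\Delta(G-\mu J)$.
\begin{enumerate}
\item[(i)] Whp, $\Delta_\mu$ is contractible for all $0\le\mu\le\gamma/\sqrt n$.
\item[(ii)] For each fixed $t\ge t_0$, whp $\beta(\Delta_{t/\sqrt n})\ge e^{n/t^2}$.
\end{enumerate}
\end{thm}

By Proposition~\ref{P:reverse}, the theorem also applies when the output layer is the larger one, with $n$ and $m$ interchanged.

For $n=m$, the bounds of \cite{CM} imply that whp neither $\Delta_\mu$ nor its counterpart for $G^{\top}$ is a full simplex once $\mu\gg1/n$. Theorem~\ref{T:main}(i) thus reveals a wide range, $1/n\ll\mu\le\gamma/\sqrt n$, in which the code has several maximal patterns but still has no holes.

As $\mu$ grows, the homotopy type of $\Delta_\mu$ can change only at payoffs of Nash equilibria of $G$. Our proof therefore also gives a result about games.

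\begin{cor}\label{C:games}
In the setting of Theorem~\ref{T:main}, whp the common-payoff game $G$ has no Nash equilibrium with payoff in $[-\gamma/\sqrt n,\gamma/\sqrt n]$. For each fixed $t\ge t_0$, whp it has at least $e^{n/t^2}$ equilibria whose payoffs are exponentially close to $t/\sqrt n$.
\end{cor}

\section{Conclusions}

Mixed signs make every homotopy type available to a feedforward layer, but a balanced random layer almost never has holes. For Gaussian layers of comparable size, an inhibitory bias of order $n^{-1/2}$ per synapse is enough to produce exponentially many, and a bias of smaller order is not.

We have determined this scale only up to constants. We do not know whether a single critical value of $t$ separates the two phases, or whether Theorem~\ref{T:main} holds for non-Gaussian weights.

\section{Proofs of the main results}

We write $G_{BD}$ for the submatrix with rows $B$ and columns $D$, $G_B$ for the one with rows $B$ and all columns, and $\bar A$ for the mean entry of $A$. Vectors are extended by zeros when necessary. The symbol $\Pi$ denotes orthogonal projection onto $\one^\perp$ in the relevant coordinate space. The standard Gaussian inequalities (G1)--(G6) are stated in the Appendix.

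\subsection{Reversing the network}

\begin{proof}[Proof of Proposition~\ref{P:reverse}]
The set $\Omega(U)=\{y\in\Sigma_m\mid\max_i(Uy)_i>0\}$ has a cover by relatively open convex sets whose nerve is $\Delta(U)$. Hence $\Omega(U)\simeq\Delta(U)$. Let
$$X=\{(x,y)\in\Sigma_n\times\Sigma_m\mid x^{\top}Uy>0\}.$$
The projection $X\to\Omega(U)$ has convex fibers and the continuous section $x=[Uy]_+/\|[Uy]_+\|_1$. It is therefore a homotopy equivalence. By symmetry, so is the projection $X\to\Omega(U^{\top})$.
\end{proof}

\subsection{Balanced networks}

We group the faces of a complex according to the optimum of a linear program. Such groupings are familiar from \cite{GW,BaE}.

\begin{lem}\label{L:LP}
For $\sigma\subseteq[n]$, let $LP(\sigma)$ maximize a fixed affine function on a $d$-dimensional affine space, subject to some fixed affine inequalities and to $a_i\ge0$ for $i\in\sigma$. Assume that the constraints vanishing at any point have independent gradients, and that every finite optimum is attained at a unique point.

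If $p$ is such a point, then exactly $d$ constraints vanish at $p$. The sets with optimum $p$ form the interval $\{\sigma\mid B\subseteq\sigma\subseteq B'\}$, where
$$B=\{i\mid a_i(p)=0\},\qquad B'=\{i\mid a_i(p)\ge0\}.$$
If $\sigma$ lies in this interval and $\tau\subset\sigma$ does not, then $LP(\tau)$ has a strictly larger value.
\end{lem}

\begin{proof}
A unique optimum of $LP(\sigma)$ is a vertex, so $d$ of its constraints vanish there. By independence no others do, and thus $B\subseteq\sigma\subseteq B'$. All sets in this interval have the same feasible region near $p$, so $p$ is optimal for each of them. The last claim follows from uniqueness, since $p$ is feasible for $\tau$.
\end{proof}

We will build one complex from another by adding such intervals, with nonempty least elements, in order of decreasing value. By the last claim, each stage is a simplicial complex. Adding an interval with $B\ne B'$ is the inverse of a collapse. Adding a singleton attaches one simplex along its boundary.

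\begin{proof}[Proof of Theorem~\ref{T:balanced}]
Fix $U$ with nonzero minors, so that any $m$ of the linear forms $y_a$ and $(Uy)_i$ are independent. For $\sigma\subseteq\{2,\dots,n\}$, let $LP(\sigma)$ maximize $(Uy)_1$ subject to
$$y_1=1,\qquad y\ge0,\qquad (Uy)_i\ge0\quad(i\in\sigma).$$
The active gradients are independent and the objective is nonconstant on every edge, so Lemma~\ref{L:LP} applies. Independence also makes every feasible program strictly feasible. Thus $\sigma\in\Delta(U)$ exactly when $LP(\sigma)$ is feasible, and $\sigma\cup\{1\}\in\Delta(U)$ exactly when its value is positive.

Adding $\sigma\cup\{1\}$ for all feasible programs of nonpositive value turns $\Delta(U)$ into a cone with apex $1$. Let $\nu(U)$ be the number of singleton intervals added. Then $\beta(\Delta(U))\le\nu(U)$, and $\Delta(U)$ is contractible if $\nu(U)=0$. If $\nu(U)=1$, the Euler characteristic shows that $\beta(\Delta(U))=1$.

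Take $B\subseteq\{2,\dots,n\}$ and $D\subseteq\{2,\dots,m\}$ of equal size. There are unique vectors $x$ and $y$, supported on $\{1\}\cup B$ and $\{1\}\cup D$, such that
$$x_1=y_1=1,\qquad (Uy)_B=0,\qquad (U^{\top}x)_D=0.$$
They satisfy $(Uy)_1=x^{\top}Uy=(U^{\top}x)_1$. By linear programming duality, $\nu(U)$ counts the pairs $(B,D)$ for which $x,y\ge0$, $Uy\le0$ and $U^{\top}x\le0$.

Now replace $U$ by $\diag(s)U\diag(s')$, for sign vectors $s$ and $s'$. The pair $(B,D)$ is counted exactly when
\begin{equation}\label{eq:signs}
\begin{aligned}
s_1s_ix_i&>0\quad(i\in B),&\qquad s'_1s_i(Uy)_i&<0\quad(i\notin B),\\
s'_1s'_ay_a&>0\quad(a\in D),&\qquad s_1s'_a(U^{\top}x)_a&<0\quad(a\notin D).
\end{aligned}
\end{equation}
All coefficients here are, up to sign, ratios of minors, and so are nonzero. The conditions for $i=1$ and $a=1$ coincide, and the choice of $s_1$ determines all other signs. Hence \eqref{eq:signs} has exactly two solutions. There are $\binom{n+m-2}{n-1}$ pairs $(B,D)$, so the average of $\nu$ over all sign vectors is $2^{1-n-m}\binom{n+m-2}{n-1}$. This proves the bound. The simpler form follows from $\binom qj\le2^q/\sqrt{q+1}$.

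Suppose that all minors of $U$ are positive. By Cramer's rule, $x_i$ for $i\in B$ and $(Uy)_i$ for $i\notin B$ have sign $(-1)^{|B\cap[i]|}$. Then \eqref{eq:signs} gives $s_i=s_1(-1)^{|B\cap[i]|}$ for all $i$. So $s$ determines $B$, and likewise $s'$ determines $D$. Thus $\nu\le1$ for every choice of signs, and equality holds.
\end{proof}

\subsection{Weak inhibition: proof of Theorem~\ref{T:main}(i)}

Put
$$\val(\sigma)=\max_{y\in\Sigma_m}\min_{i\in\sigma}(Gy)_i=\min_{\substack{x\in\Sigma_n\\ \operatorname{supp}x\subseteq\sigma}}\max_a\,(G^{\top}x)_a,$$
with $\val(\emptyset)=\infty$. Then $\Delta_\mu=\{\sigma\mid\val(\sigma)>\mu\}$.

Almost surely, all square minors of $\left(\begin{smallmatrix}G&\one\\ \one^{\top}&0\end{smallmatrix}\right)$ other than the corner entry are nonzero. Lemma~\ref{L:LP} then applies to maximizing $w$ subject to $y\in\Sigma_m$ and $(Gy)_i\ge w$ for $i\in\sigma$.

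For $\sigma\neq\emptyset$, the primal and dual optima form a \emph{basic solution}. By this we mean a triple $(x,y,w)$, where $x$ and $y$ are probability vectors whose supports $B$ and $D$ have equal size, and
$$G_{BD}y=w\one,\qquad G_{BD}^{\top}x=w\one,\qquad G^{\top}x\le w\one.$$
Any basic solution has $\val(B)=w$ and is determined by $B$. Its interval is a singleton only if $Gy\le w\one$, that is, only if it is a Nash equilibrium.

Consequently $\Delta_0$ collapses onto $\Delta_\mu$ if no equilibrium has payoff in $(0,\mu]$. Since $\Delta_0$ is contractible whp by Theorem~\ref{T:balanced}, part (i) follows from the next proposition.

\begin{prop}\label{P:gap}
There is $\gamma=\gamma(\alpha)>0$ such that whp $G$ has no Nash equilibrium with $|w|\le\gamma/\sqrt n$.
\end{prop}

\begin{proof}
The idea is that such an equilibrium would force the sum of the entries of $G$ to be atypically negative.

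Take $\gamma<1/(128\alpha)$. Whp the operator norm of $G$ is at most $3\sqrt m$ and $|\langle G,J\rangle|\le\gamma m\sqrt n$. Suppose this holds, and that there is an equilibrium with $|w|\le\gamma/\sqrt n$. By genericity its supports $B,D$ have a common size $k$. The matrix $H=G-wJ$ lies on the hypersurface $\mathcal V$ where $H_{BD}$ has rank $k-1$. Writing $\hat x,\hat y$ for the left and right unit null vectors of that block, $H$ has two further properties:
\begin{itemize}
\item[$(\mathcal S)$] $\hat x,\hat y$ can be chosen positive, and then $H\hat y\le0$ and $H^{\top}\hat x\le0$;
\item[$(\mathcal R)$] $\|H_{BD}\|\le4\sqrt m$ and $|\langle H,J\rangle|\le2\gamma m\sqrt n$.
\end{itemize}

Let $\varphi$ be the Gaussian density on matrices. The unit normal of $\mathcal V$ is $\hat x\hat y^{\top}$, so the map $(H,w)\mapsto H+wJ$ has Jacobian $|\one^{\top}\hat x|\,|\one^{\top}\hat y|\le k$. The determinant is affine in each entry, so $\int_{\mathcal V}|\hat x_i\hat y_a|\varphi\le1$ for each $(i,a)$, and hence $\int_{\mathcal V}\varphi\le k^2$. Let $\Q$ be the probability measure on $\mathcal V$ with density proportional to $\varphi$. On $\mathcal R$ we have $\varphi(H+wJ)\le e^{2\gamma^2m}\varphi(H)$. By the area formula, the probability of the situation above, for given $B$ and $D$, is at most
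\begin{equation}\label{eq:area}
n^3e^{2\gamma^2m}\,\Q(\mathcal S)\,\Q(\mathcal R\mid\mathcal S).
\end{equation}

Under $\Q$, the block is invariant under left and right orthogonal transformations. The other entries are independent standard Gaussians. Thus $\hat x$ and $\hat y$ are independent and uniform up to sign, and
$$\Q(\mathcal S)=2^{2-2k}\,2^{-(n-k)}\,2^{-(m-k)}=2^{2-n-m}.$$

Suppose $n/4\le k\le3n/4$, and condition on $\mathcal S$. The sum of the entries of $H$ outside the block is
$$-(\one^{\top}\hat y)\sum_{i\notin B}|(H\hat y)_i|-(\one^{\top}\hat x)\sum_{a\notin D}|(H^{\top}\hat x)_a|+\zeta.$$
Given $\hat x$ and $\hat y$, the summands are independent half-normal variables, and $\zeta$ is a centered Gaussian of variance at most $nm$. Except with exponentially small probability, $\one^{\top}\hat y\ge\sqrt k/2$, the first sum is at least $(n-k)/2$, and $\zeta\le n^{3/2}/128$.

Given $\hat x$ and $H_{BD}^{\top}H_{BD}$, the vector $H_{BD}\one$ has a uniform direction in $\hat x^\perp$. If $\|H_{BD}\|\le4\sqrt m$, its length is at most $4\sqrt{mk}$. In that case the sum of the block exceeds $n^{3/2}/128$ only with exponentially small probability.

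Outside these exceptional events, $\|H_{BD}\|\le4\sqrt m$ implies $\langle H,J\rangle\le-n^{3/2}/64$, and so $\mathcal R$ fails. Hence $\Q(\mathcal R\mid\mathcal S)\le e^{-c_0n}$ for large $n$, with $c_0=c_0(\alpha)>0$ independent of $\gamma$.

Now sum \eqref{eq:area} over $B$ and $D$. We have $\binom mk\le2^m$, and the binomial probability of $k\notin[n/4,3n/4]$ is at most $2e^{-n/8}$. The total is therefore at most
$$4n^3e^{2\gamma^2\alpha n}\bigl(e^{-c_0n}+2e^{-n/8}\bigr),$$
which tends to zero if $\gamma$ is small enough.
\end{proof}

\subsection{Strong inhibition: proof of Theorem~\ref{T:main}(ii)}

We construct exponentially many faces that leave the complex at almost exactly a prescribed level, well separated from their neighbors. Submatrices with a large mean supply approximate equilibria. A few spare rows then tune their payoffs, and a union bound shows that many of the resulting solutions are exact equilibria.

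Fix $\eps=10^{-5}$, and let $\kappa=\E\min(g+2/\eps,0)^2>0$ for a standard Gaussian $g$. Let $\omega$ denote Gaussian width. Choose an absolute constant $\Lambda\ge1$ such that, for all large $k$, the set
$$W=\{z\in\R^k\mid z\perp\one,\ \|z\|=1,\ \|z\|_\infty\le\Lambda/\sqrt k\}$$
has $\omega(W)\ge(1-\kappa/16)\sqrt k$. Truncating, centering and normalizing a Gaussian vector shows that this is possible. Put $\eta=\kappa\eps/(2000\Lambda)$.

From now on, $L$ is a constant that is sufficiently large in terms of $\alpha$, and $n$ is sufficiently large in terms of $L$. Set
\begin{gather*}
k=\lfloor e^{-L}n\rfloor,\qquad \ell=\lceil e^{(3/4+\eps)L}k\rceil,\qquad r=\lceil12\eps k\rceil,\qquad\lambda=\tfrac32\sqrt L,\\
h=e^{-70\eps kL},\qquad\delta=h^5,\qquad N=\lceil e^{kL/24}\rceil.
\end{gather*}

\begin{prop}\label{P:isolated}
Let $\mu=\mu_n$ satisfy $\sqrt k\,\mu\to\sqrt{3L}$. Whp there are at least $N/2$ sets $B$, each the row support of a Nash equilibrium, such that $w=\val(B)\in(\mu,\mu+\delta]$ and
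$$\val(B\setminus\{i\})\ge w+h^4\quad(i\in B),\qquad\val(B\cup\{j\})\le w-h^4\quad(j\notin B).$$
\end{prop}

\begin{proof}[Proof of Theorem~\ref{T:main}(ii) and Corollary~\ref{C:games}]
Define $L$ by $3Le^L=t^2$. Then $kL/24\sim nL^2/(8t^2)$, so $N/4\ge e^{n/t^2}$. The corollary is now immediate from Propositions~\ref{P:gap} and~\ref{P:isolated}.

Fix an integer $K$, and apply Proposition~\ref{P:isolated} at each level $\mu_i=t/\sqrt n+i\delta$, for $0\le i\le K$. Let $i<i'$. A set $B$ obtained at level $\mu_i$ lies in $\Delta_{\mu_i}\setminus\Delta_{\mu_{i'}}$. Since $K\delta\ll h^4$, its proper subsets lie in $\Delta_{\mu_{i'}}$, and it is a maximal face of $\Delta_{\mu_i}$. It therefore spans a direct summand of the relative chain complex. The long exact sequence of the pair gives
$$\beta(\Delta_{\mu_i})+\beta(\Delta_{\mu_{i'}})\ge N/2.$$
So whp at most one index $i$ has $\beta(\Delta_{\mu_i})<N/4$.

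The distributions of the matrices $G-\mu_iJ$ are within total variation distance $K\delta\sqrt{nm}=o(1)$ of one another. Hence
$$\limsup_{n\to\infty}\PP[\beta(\Delta_{\mu_0})<N/4]\le\frac1{K+1},$$
and $K$ was arbitrary.
\end{proof}

It remains to prove Proposition~\ref{P:isolated}. Call the last $\lfloor\sqrt n\rfloor$ rows \emph{spare} and the others \emph{main}. A \emph{pool} is a set $C$ of $\ell$ columns. For a fixed $k$-set $T$ of columns,
\begin{equation}\label{eq:overlap}
\text{the fraction of pools with }|C\cap T|\ge k/2\text{ is at most }2^k(\ell/m)^{k/2}\le e^{-kL/9}.
\end{equation}
We have $me^{-\lambda^2/2}\le\eta^2k/16$ and $\E(|g|-\lambda)_+^2\le e^{-\lambda^2/2}$. Splitting Gaussian coordinates at $\pm\lambda$ therefore gives
\begin{equation}\label{eq:width}
\omega\{z\in\R^m\mid\|z\|_1\le a,\ \|z\|\le b\}\le a\lambda+b\eta\sqrt k.
\end{equation}

\subsubsection*{Step 1: approximate equilibria}

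Let $u_T$ be the uniform probability vector on $T$, and put
$$Y(\sigma)=\{y\in\Sigma_m\mid(Gy)_i\ge\mu\text{ for all }i\in\sigma\}.$$
A pair of $k$-sets $S\subseteq[\ell]$ and $T\subseteq C$ is a \emph{seed} in the pool $C$ if
$$\bar G_{ST}\ge\mu,\qquad\val(S)>\mu,\qquad\|y-u_T\|\le\eps/\sqrt k\quad\text{for all }y\in Y(S).$$
This depends only on $G_S$.

\begin{lem}\label{L:seed}
A given pool contains a seed whp.
\end{lem}

\begin{proof}
We combine a second moment estimate with concentration, following Frieze \cite{Frieze}. For moment calculations on submatrices with a large mean, compare \cite{BDN}.

Fix $S$ and $T$, and write
$$A=G_{ST}=\bar AJ+p\one^{\top}+\one q^{\top}+\Pi A\Pi,\qquad p,q\perp\one.$$
Let $f=G^{\top}u_S$ be the vector of column means. Let $Z$ be the set of unit vectors $z\in\R^m$ satisfying
$$z\perp u_T,\qquad z_a\ge-\frac2{\eps\sqrt k}\quad(a\in T),\qquad\|z_{T^c}\|_1\le\frac{\kappa\sqrt k}{8\lambda}.$$
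For $z\in Z$ and any $g\in\R^m$ we have $\|g_T-\sqrt kz_T\|^2\ge\sum_{a\in T}\min(g_a+2/\eps,0)^2$. Expanding the square shows that the coordinates in $T$ contribute at most $(1-\kappa/2)\sqrt k$ to $\omega(Z)$. With \eqref{eq:width}, this gives $\omega(Z)\le(1-5\kappa/16)\sqrt k$. By (G2), the $1$-Lipschitz function
$$\psi=\min_{z\in Z}\max_{z'\in W}z'^{\top}G_Sz$$
has mean at least $\kappa\sqrt k/4$. So does the function $\psi'$ defined in the same way from $A^{\top}$, with no outside coordinates. Note that $\psi\le\Lambda k^{-1/2}\|\Pi G_Sz\|_1$ for every $z\in Z$, and similarly for $\psi'$.

Put $v=\mu+4\eta/\sqrt k$. Let $\mathcal E_{ST}$ be the intersection of three independent events:
\begin{itemize}
\item[(E1)] $v\le\bar A\le v+1/k$;
\item[(E2)] $\|p\|^2+\|q\|^2\le\eta^2$;
\item[(E3)] $\psi,\psi'\ge\kappa\sqrt k/8$ and $\sum_{a\notin T}(f_a-\lambda/\sqrt k)_+^2\le\eta^2$.
\end{itemize}
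By (G1) and Markov's inequality, (E3) has probability at least $1/2$.

\emph{We claim that $(S,T)$ is a seed for every matrix within Frobenius distance $\eta\sqrt k$ of $\mathcal E_{ST}$.} Such a matrix satisfies
\begin{gather*}
3\eta\le\sqrt k(\bar A-\mu)\le6\eta,\qquad\|p\|,\|q\|\le2\eta,\\
\psi,\psi'\ge\kappa\sqrt k/16,\qquad\sum_{a\notin T}(f_a-\lambda/\sqrt k)_+^2\le4\eta^2.
\end{gather*}
For $y\in Y(S)$, put $s=\|y_{T^c}\|_1$, $z=y-(1-s)u_T$ and $d=\|z\|$. Then
$$\tfrac1k\|G_Sy-\mu\one\|_1=f^{\top}y-\mu\le(1-s)\bar A+s\lambda/\sqrt k+4\eta d-\mu.$$
Since $\bar A\ge9\lambda/(8\sqrt k)$, it follows that
$$\tfrac1k\|G_Sy-\mu\one\|_1+\frac{s\lambda}{8\sqrt k}\le\Theta,\qquad\text{where }\Theta=6\eta\,(d+k^{-1/2}).$$
In particular, $\|\Pi G_Sz\|_1\le2k\Theta+\|p\|_1\le3k\Theta$.

If $d\ge\eps/(2\sqrt k)$, then $\Theta\le18\eta d/\eps$ and $z/d\in Z$. This gives $\psi\le54\Lambda\eta\sqrt k/\eps<\kappa\sqrt k/16$, a contradiction. Hence $d<\eps/(2\sqrt k)$ and $s\le96\eta/\lambda\le\eps/2$, so $\|y-u_T\|\le\eps/\sqrt k$.

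If $\val(S)\le\mu$, some probability vector $x$ on $S$ has $A^{\top}x\le\mu\one$. With $d=\|x-u_S\|$, we get
$$0\le\tfrac1k\|\mu\one-A^{\top}x\|_1=\mu-\bar A-p^{\top}(x-u_S)\le2\eta d-3\eta/\sqrt k.$$
Thus $d\ge1/\sqrt k$, so $(x-u_S)/d$ is admissible in the definition of $\psi'$. Also $\|\Pi A^{\top}(x-u_S)\|_1\le6\eta dk$. Then $\psi'\le6\Lambda\eta\sqrt k$, again a contradiction. The claim is proved.

We now estimate the probability that some $\mathcal E_{ST}$ occurs. Put $\tau=kv$, and let $p_0$ be the probability of (E2). Since $k(\|p\|^2+\|q\|^2)$ is chi-squared with $2k-2$ degrees of freedom, $p_0\ge e^{-c_1k}$ for an absolute constant $c_1$. Moreover,
$$\PP[\mathcal E_{ST}]\ge p_0\,e^{-\tau^2/2-o(k)}.$$

Take a second pair with $|S\cap S'|=a$ and $|T\cap T'|=b$. The standard Gaussians $\xi=k\bar G_{ST}$ and $\xi'=k\bar G_{S'T'}$ have correlation $\rho=ab/k^2$. Let $\mathcal K$ be the symmetric convex event that (E2) holds for both pairs. Exponential tilting and (G4) give
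$$\PP[\mathcal E_{ST}\cap\mathcal E_{S'T'}]\le\E\bigl[e^{\tau(\xi+\xi'-2\tau)/(1+\rho)}1_{\mathcal K}\bigr]\le e^{-\tau^2/(1+\rho)}\,\PP[\mathcal K].$$
Restricting a matrix $p\one^{\top}+\one q^{\top}$, with $p,q\perp\one$, to an $a\times b$ block retains at most a fraction $(a+b)/k$ of its squared norm. So (G5) gives $\PP[\mathcal K]\le p_0^{2-2(a+b)/k}$; this is trivial when $a+b>k$. Furthermore,
$$\frac{\tau^2\rho}{1+\rho}\le\frac{\tau^2\sqrt\rho}2\le\frac{kv^2(a+b)}4\le\Bigl(\frac34+\frac\eps2\Bigr)L(a+b).$$

The fraction of pairs $(S',T')$ with these overlaps is at most $\binom ka\binom kb(k/\ell)^{a+b}$. The number $M$ of events $\mathcal E_{ST}$ that occur therefore satisfies
$$\frac{\E M^2}{(\E M)^2}\le e^{o(k)}\bigl(1+e^{2c_1-\eps L/2}\bigr)^{2k}\le e^{\eta^2k/8}.$$
Thus $\PP[M>0]\ge e^{-\eta^2k/8}$. By (G1), whp $G$ is within distance $\eta\sqrt k$ of some $\mathcal E_{ST}$.
\end{proof}

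Our choice of $\ell$ also keeps the number of seeds in a pool small. Let $\PP_{ST}$ be the law of $G$ with the means of the entries of $G_{ST}$ shifted to $\mu$. On the event $\bar G_{ST}\ge\mu$ we have $d\PP/d\PP_{ST}\le e^{-k^2\mu^2/2}$. Also $\binom\ell k^2e^{-k^2\mu^2/2}\le e^{3\eps kL}$. So for a fixed pool and any events $\mathcal F_{ST}$,
\begin{equation}\label{eq:tilt}
\sum_{S,T}\PP[\mathcal F_{ST},\ \bar G_{ST}\ge\mu]\le e^{3\eps kL}\max_{S,T}\PP_{ST}[\mathcal F_{ST}].
\end{equation}

Call a pool \emph{good} if it contains a seed $(S,T)$ with the following property:
\begin{equation}\label{eq:quiet}
\text{for each }y\in Y(S),\text{ fewer than }r\text{ main rows }i\notin S\text{ have }(Gy)_i\ge\mu-h.
\end{equation}

\begin{lem}\label{L:good}
Whp at least half of all pools are good.
\end{lem}

\begin{proof}
Condition on $G_S$, and suppose that $(S,T)$ is a seed. Each $y\in Y(S)$ has $\|y-u_T\|_1\le2\eps$, so \eqref{eq:width} gives $\omega(Y(S))\le4\eps\sqrt L$.

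If $r$ given rows witness the failure of \eqref{eq:quiet}, their sum divided by $\sqrt r$ is a standard Gaussian vector $g$ with $\max_{y\in Y(S)}g^{\top}y\ge\sqrt r(\mu-h)$. This maximum is $(1+\eps)/\sqrt k$-Lipschitz in $g$. By (G1), the event has probability at most $e^{-1.4rL}$. There are at most $e^{1.05rL}$ choices of rows, so \eqref{eq:quiet} fails with probability at most $e^{-rL/3}\le e^{-4\eps kL}$.

By \eqref{eq:tilt}, a pool contains at most $e^{3\eps kL}$ seeds in expectation. Together with Lemma~\ref{L:seed}, this shows that a given pool is good whp. Markov's inequality completes the proof.
\end{proof}

\subsubsection*{Step 2: tuning the payoffs}

For each good pool $C$, use only the main rows to choose a seed $(S_C,T_C)$ satisfying \eqref{eq:quiet}. Extend $S_C$ to a maximal set $\sigma_C$ of main rows with $\val(\sigma_C)>\mu$. By \eqref{eq:quiet}, $|\sigma_C\setminus S_C|<r$.

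\begin{lem}\label{L:tune}
Whp there is a spare row $j$ such that, for at least a fraction $\delta$ of all pools, $C$ is good and $\val(\sigma_C\cup\{j\})\in(\mu,\mu+\delta]$.
\end{lem}

\begin{proof}
For $\val(\sigma)>\mu$, let $F_\sigma(g)=\max_{y\in Y(\sigma)}g^{\top}y$, and write $G_j$ for row $j$. By convexity,
\begin{equation}\label{eq:F}
F_\sigma(G_j)>\mu\quad\Longrightarrow\quad\mu<\val(\sigma\cup\{j\})\le F_\sigma(G_j).
\end{equation}
Let $g$ be an independent standard Gaussian vector. Suppose that $|\sigma|\le2k$ and $\PP_g[F_\sigma(g)\le\mu]<1/2$. Given $G_\sigma$, \eqref{eq:F} shows that $\sigma$ is maximal among sets of main rows with probability at most $2^{-n/2}$. There are at most $2^{n/4}$ sets of this size. So whp $F_C=F_{\sigma_C}$ satisfies $\PP_g[F_C(g)\le\mu]\ge1/2$ for every good pool. Condition on main rows for which this and Lemma~\ref{L:good} hold.

Let $\mathcal T_C$ be the event $F_C(g)\in(\mu,\mu+\delta]$, and let $e_C$ be the unit vector $\sqrt k\,u_{T_C}$. By the definition of a seed, $\sqrt kF_C(g)-e_C^{\top}g$ is $\eps$-Lipschitz in $g$.

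We have $F_C(g)\ge g^{\top}y_0$ for any fixed $y_0\in Y(\sigma_C)$. Hence with probability at least $1/3$,
$$-3\le\sqrt kF_C(g)\le\sqrt k\mu\quad\text{and}\quad|e_C^{\top}g|\le3.$$
Along the line through such a point in direction $e_C$, the function $\sqrt kF_C$ increases with slope between $1/2$ and $2$. That line therefore meets $\mathcal T_C$ in an interval of length at least $\delta\sqrt k/2$, on which $|e_C^{\top}g|\le2\sqrt{3L}+11$. It follows that $\PP[\mathcal T_C]\ge c_2\delta\sqrt k$ for some $c_2=c_2(L)>0$.

If $|T_C\cap T_{C'}|<k/2$, then $0\le e_C^{\top}e_{C'}\le1/2$. On each translate of the plane spanned by these vectors, the map $g\mapsto\sqrt k\,(F_C(g),F_{C'}(g))$ shrinks distances by a factor of at most $2$. So $\mathcal T_C\cap\mathcal T_{C'}$ meets each such plane in a set of diameter at most $2\sqrt2\,\delta\sqrt k$. Thus $\PP[\mathcal T_C\cap\mathcal T_{C'}]\le4\delta^2k$.

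Let $X(g)$ be the fraction of all pools that are good and for which $\mathcal T_C$ occurs. Using \eqref{eq:overlap}, we obtain
$$\E X\ge c_2\delta\sqrt k/2,\qquad\E X^2\le4\delta^2k+e^{-kL/9}\le5\delta^2k.$$
By the Paley--Zygmund inequality, $\PP[X\ge\delta]$ is bounded away from zero. The spare rows give $\lfloor\sqrt n\rfloor$ independent trials, so whp one succeeds. Now apply \eqref{eq:F}.
\end{proof}

\subsubsection*{Step 3: discarding degenerate solutions}

Call a basic solution $(x,y,w)$ with supports $B,D$ \emph{tuned} if $w\in(\mu,\mu+\delta]$. Call it \emph{regular} if
\begin{itemize}
\item all nonzero entries of $x$ and $y$ are at least $h$;
\item all singular values of $\Pi G_{BD}\Pi\colon\one^\perp\to\one^\perp$ are at least $h$;
\item $(G^{\top}x)_a\le w-h$ for all $a\notin D$.
\end{itemize}
These properties depend only on $G_B$. Say that a row $i\notin B$ \emph{objects} to the solution if $(Gy)_i>w-h$. Two solutions are \emph{separated} if the cosine of the angle between their vectors $y$ is at most $3/4$.

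\begin{lem}\label{L:family}
Whp there are $N^2$ pairwise separated, tuned, regular basic solutions that all have the same set $I$ of objecting rows, with $|I|\le3r$.
\end{lem}

\begin{proof}
Consider a pool counted in Lemma~\ref{L:tune}, with seed $(S,T)$. The basic solution of $\sigma_C\cup\{j\}$ is tuned and has $y\in Y(S)$. Hence $|T\setminus D|\le\eps^2k$. Since $|B\setminus S|\le r$ and $|B|=|D|$, both $|D\setminus T|$ and $|S\setminus B|$ are at most $r+\eps^2k$. By \eqref{eq:quiet}, the number of objecting rows is at most $(r+\eps^2k)+r+\sqrt n\le3r$.

We next show that few pools give irregular solutions. Whp all entries of $G$ have absolute value at most $n$, and we work on this event. If $0<y_a<h$, then
$$\Pi G_{B,D\setminus\{a\}}\,y_{D\setminus\{a\}}=-y_a\Pi G_{Ba}.$$
So $\Pi G_{B,D\setminus\{a\}}$, viewed as a square matrix mapping into $\one^\perp$, has a singular value at most $2hn^2$. The case $0<x_i<h$ is symmetric. Thus an irregular solution yields either a singular value at most $2hn^2$ in one of $2|B|+1$ square Gaussian matrices, or a column $a\notin D$ with $(G^{\top}x)_a\in(w-h,w]$.

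Fix $S,T,B,D$, and work under $\PP_{ST}$. Those square matrices, as well as $x$, $y$ and $w-\bar G_{BD}$, depend only on $G_{BD}-\bar G_{BD}J$. This centered block is independent of $\bar G_{BD}$, whose density is at most $n$. So, given the centered block, the solution is tuned with probability at most $n\delta$. The singular value events have total probability at most $n^{O(1)}h$, by (G6). Given $G_{BD}$, each $(G^{\top}x)_a$ with $a\notin D$ has density at most $\sqrt n$. Altogether, $(B,D)$ supports a tuned irregular solution with probability at most $n^{O(1)}h\delta$.

Given $S$ and $T$, there are at most $e^{5rL}$ pairs $(B,D)$ with $|B\setminus S|,|D\setminus T|\le2r$. By \eqref{eq:tilt}, a given pool yields a tuned irregular solution with probability at most
$$e^{3\eps kL+5rL}\,n^{O(1)}h\delta=o(\delta).$$
By Markov's inequality and Lemma~\ref{L:tune}, whp at least a fraction $\delta/2$ of all pools yield tuned regular solutions.

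By \eqref{eq:overlap}, we can greedily select $\frac12\delta e^{kL/9}$ of these pools whose sets $T_C$ pairwise share fewer than $k/2$ elements. Their solutions are separated, because $\|y-u_{T_C}\|\le\eps/\sqrt k$. There are at most $e^{50\eps kL}$ sets of at most $3r$ rows. Since $\frac12e^{(1/9-400\eps)kL}\ge N^2$, the pigeonhole principle finishes the proof.
\end{proof}

\subsubsection*{Step 4: exact equilibria}

The objecting rows depend on $G$, but there are few enough possibilities for a union bound.

\begin{lem}\label{L:repair}
Whp there are at least $N/2$ tuned regular basic solutions to which no row objects.
\end{lem}

\begin{proof}
Fix a set $I$ of at most $3r$ rows, and condition on all other rows. This determines which tuned regular solutions have $B\cap I=\emptyset$ and no objecting row outside $I$. Suppose that $N^2$ of them are pairwise separated. Choose such a family and divide it into $N$ groups of $N$. A solution in the family has no objecting row at all if $(Gy)_i<0$ for every $i\in I$.

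Let $y^1,\dots,y^N$ be the vectors in one group. The standard Gaussians $X_{ji}=(Gy^j)_i/\|y^j\|$ are independent for different $i\in I$. For the same $i$ and different $j$, they have correlation at most $3/4$. By (G3), the probability that every solution in the group has an objecting row is at most
$$\PP\Bigl[\min_j\max_{i\in I}\bigl(\tfrac{\sqrt3}2\zeta_i+\tfrac12\zeta_{ji}\bigr)\ge0\Bigr],$$
where the $\zeta_i$ and $\zeta_{ji}$ are independent standard Gaussians.

We use the bound $\PP[g<-s]\ge\frac14e^{-s^2}$. Given the $\zeta_i$, the inner maxima are independently negative, each with probability at least $4^{-3r}\exp(-3\sum_i\zeta_i^2)$. Since $\E e^{g^2/4}=\sqrt2$, splitting at $\sum_i\zeta_i^2=\frac16\log N$ bounds the displayed probability by
$$2^{3r/2}N^{-1/24}+\exp\bigl(-4^{-3r}\sqrt N\bigr)\le e^{-kL/600}.$$
So more than half of the groups fail with probability at most $2e^{-kL/600}$. There are at most $e^{50\eps kL}$ choices of $I$, and $50\eps<1/600$. A union bound and Lemma~\ref{L:family} give the result.
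\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:isolated}]
The solutions in Lemma~\ref{L:repair} are Nash equilibria, and their row supports are distinct. Take one of them, and assume again that all $|G_{ia}|\le n$.

Let $i\in B$, with standard basis vector $e_i$. By regularity, there is $z\perp\one$ supported on $D$ with $\Pi G_{BD}z=-\Pi e_i$ and $\|z\|\le1/h$. Pairing with $x$ shows that $G_{BD}z=x_i\one-e_i$. The probability vector $y+h^2z$ then gives
$$\val(B\setminus\{i\})\ge w+h^2x_i\ge w+h^3.$$

Let $j\notin B$. There is $z'\perp\one$ supported on $B$ with $\Pi G_{BD}^{\top}z'=-\Pi G_{jD}^{\top}$ and $\|z'\|_1\le n^2/h$. Put $z=e_j-x+z'$. This vector has sum zero, and $G^{\top}z$ is constant on $D$. Pairing with $y$ shows that the constant is $(Gy)_j-w\le-h$.

For $s=h^2/(4n^3)$ we have $\|sz\|_1\le h/(2n)$, so $x+sz$ is a probability vector on $B\cup\{j\}$. The entries of $G^{\top}(x+sz)$ are at most $w-sh$ on $D$, and at most $w-h/2$ elsewhere. Hence
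$$\val(B\cup\{j\})\le w-sh\le w-h^4.\qedhere$$
\end{proof}

\appendix
\section{Gaussian inequalities}

Here $g$ is a standard Gaussian vector, and $\omega(Z)=\E\sup_{z\in Z}g^{\top}z$.

\begin{itemize}
\item[(G1)] \emph{Concentration and isoperimetry} \cite{LT}. A $1$-Lipschitz function of $g$ exceeds its mean by $s>0$ with probability at most $e^{-s^2/2}$, and likewise for lower deviations. If a set has Gaussian measure at least $e^{-s^2/2}$, its $2s$-neighborhood has measure at least $1-e^{-s^2/2}$.

\item[(G2)] \emph{Gordon's inequality} \cite{Gordon}. If $Z$ and $W$ are compact sets of unit vectors and $A$ is a standard Gaussian matrix, then
$$\E\min_{z\in Z}\max_{z'\in W}z'^{\top}Az\ge\omega(W)-\omega(Z).$$

\item[(G3)] \emph{Gordon's comparison theorem} \cite{Gordon}. Let $X_{ji}$ and $X'_{ji}$ be finite centered Gaussian arrays. Suppose that $\E X_{ji}X_{j'i'}\le\E X'_{ji}X'_{j'i'}$ always, with equality when $j=j'$. Then
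$$\PP[\min_j\max_iX_{ji}\ge0]\le\PP[\min_j\max_iX'_{ji}\ge0].$$

\item[(G4)] \emph{Anderson's inequality} \cite{Anderson}. If $\mathcal K$ is convex and symmetric about the origin, then $\PP[g+v\in\mathcal K]\le\PP[g\in\mathcal K]$ for every $v$.

\item[(G5)] \emph{Hypercontractivity, in two-set form} \cite{Nelson}. If $g,g'$ are jointly Gaussian standard vectors whose cross-covariance has operator norm at most $\rho\le1$, then
$$\PP[g\in\mathcal A,\ g'\in\mathcal A']\le\bigl(\PP[g\in\mathcal A]\,\PP[g'\in\mathcal A']\bigr)^{1/(1+\rho)}.$$

\item[(G6)] A $d\times d$ matrix of independent Gaussians with unit variance and arbitrary means has a singular value at most $s$ with probability at most $d^{3/2}s$. Indeed, some column must then lie within distance $s\sqrt d$ of the span of the others.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{Anderson} T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, \emph{Proc. Amer. Math. Soc.} 6 (1955).
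\bibitem{BaE} U. Bauer and H. Edelsbrunner, The Morse theory of \v Cech and Delaunay complexes, \emph{Trans. Amer. Math. Soc.} 369 (2017).
\bibitem{Berg} J. Berg, Statistical mechanics of random two-player games, arXiv:cond-mat/9910357.
\bibitem{BE} K. Beshkov and G. T. Einevoll, A rank decomposition for the topological classification of neural representations, arXiv:2404.19710.
\bibitem{BDN} S. Bhamidi, P. S. Dey and A. B. Nobel, Energy landscape for large average submatrix detection problems in Gaussian random matrices, \emph{Probab. Theory Related Fields} 168 (2017).
\bibitem{CM} R. Cosson and L. Massouli\'e, The value of random zero-sum games, arXiv:2601.07759.
\bibitem{Cover} T. M. Cover, The probability that a random game is unfair, \emph{Ann. Math. Statist.} 37 (1966).
\bibitem{Dowker} C. H. Dowker, Homology groups of relations, \emph{Ann. of Math.} 56 (1952).
\bibitem{Frieze} A. M. Frieze, On the independence number of random graphs, \emph{Discrete Math.} 81 (1990).
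\bibitem{GW} B. G\"artner and E. Welzl, A simple sampling lemma: analysis and applications in geometric optimization, \emph{Discrete Comput. Geom.} 25 (2001).
\bibitem{GI} C. Giusti and V. Itskov, A no-go theorem for one-layer feedforward networks, \emph{Neural Comput.} 26 (2014); arXiv:1310.3796.
\bibitem{Gordon} Y. Gordon, Some inequalities for Gaussian processes and applications, \emph{Israel J. Math.} 50 (1985).
\bibitem{Hatcher} A. Hatcher, \emph{Algebraic Topology}, Cambridge University Press, 2002.
\bibitem{IKR} V. Itskov, A. Kunin and Z. Rosen, Hyperplane neural codes and the polar complex, arXiv:1801.02304.
\bibitem{Kahle} M. Kahle, The neighborhood complex of a random graph, \emph{J. Combin. Theory Ser. A} 114 (2007).
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{MB} A. McLennan and J. Berg, Asymptotic expected number of Nash equilibria of two-player normal form games, \emph{Games Econom. Behav.} 51 (2005).
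\bibitem{Nelson} E. Nelson, The free Markoff field, \emph{J. Funct. Anal.} 12 (1973).
\end{thebibliography}

\end{document}
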